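# Bayes-Optimal Estimation of Dense Partial Correlation Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately any method can estimate a partial correlation network when the graph has constant density and the sample size is proportional to the number of variables. For edge weights drawn independently from a known law, the whole data matrix is asymptotically equivalent, for inference on one edge, to a single Gaussian observation of its weight. The signal-to-noise ratio of this observation solves a scalar fixed-point equation. This gives exact limits for the mutual information, the minimum mean squared error, and the best trade-off between true and false edges. An algorithm alternating spectral and entrywise denoising attains the optimal risks, to any accuracy, in a number of rounds independent of the dimension. Our optimality proof requires the fixed point to be unique. We prove uniqueness for every centered weight law with finite moments and every sampling ratio when the limiting condition number is at most 3. It holds at every condition number when the law is log-concave or the sampling ratio is small.

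## 1 Introduction

In a Gaussian model with precision matrix $\Theta=\Sigma^{-1}$, the partial correlation of variables $i$ and $j$ is $-\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}$. The pairs for which it is nonzero form the partial correlation network. The task is to learn this network from $X=[x_1,\dots,x_n]^T\in\mathbb R^{n\times p}$, whose rows are independent $N(0,\Sigma)$ vectors.

The graphical lasso does so by penalizing the likelihood. With $S=X^TX/n$, the ACCORD estimator [17] instead solves

$$\min_{\Omega}\ -\log\det\Omega_D+\tfrac12\operatorname{tr}(\Omega^T\Omega S)+\lambda\|\Omega_{-D}\|_1, \tag{1}$$

where $\Omega_D$ and $\Omega_{-D}$ are the diagonal and off-diagonal parts of $\Omega$. Kim, Lee and Won [15] split (1) into rows and solve each by a semismooth Newton method. They simulate random graphs of density 0.03 to 0.10, with $n/p$ equal to 0.1 or 0.5, and find that denser graphs slow the method down.

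In these experiments the degrees are a constant fraction of the sample size. Existing upper and lower bounds [8, 26, 27, 28] concern consistency and rates, and do not identify the optimal error in this regime. There is thus no benchmark against which to measure (1), or any other substitute for the likelihood.

We study the following model. Let $\pi$ be a law with mean 0, variance 1 and all moments finite. An atom at zero represents absent edges. Let $A$ be symmetric with zero diagonal and independent entries $A_{ij}\sim\pi$ for $i<j$. For $\theta\in(0,1/2)$, put

$$W=A/\sqrt p,\qquad \Theta=I+\theta W,\qquad n/p\to\alpha\in(0,\infty). \tag{2}$$

The operator norm $\|W\|$ tends to 2 [4], so the condition number of $\Theta$ tends to $(1+2\theta)/(1-2\theta)$. We fix $K\in(2,1/\theta)$ and set $\Theta=I$ on the vanishing event $\|W\|>K$. Both $\pi$ and $\theta$ are known.

The difficulty is that there are order $p^2$ unknowns, the prior factorizes over entries, and the likelihood involves the eigenvalues. This paper solves the problem in three steps. First, we solve a rotation-invariant version with Gaussian side information. Second, we show that entrywise denoising converts the non-Gaussian part of the prior into side information of exactly that kind. Third, we use the resulting algorithm to bound the mutual information from both sides. The bounds coincide, which forces the algorithm to be optimal. All proofs are in the Appendix.

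We write $\tau_p=p^{-1}\operatorname{tr}$ and $\|M\|_\tau^2=\tau_p(M^TM)$. A GOE matrix has density proportional to $\exp(-p\operatorname{tr}M^2/4)$ on symmetric matrices.

## 2 Two solvable estimation problems

### 2.1 The scalar channel

Let $a\sim\pi$, and observe $u=ra+\sqrt r\,z$ with independent $z\sim N(0,1)$. The posterior is

$$q_r(da\mid u)\propto e^{ua-ra^2/2}\,\pi(da).$$

Denote its mean by $\eta_r(u)$, its expected variance by $m_\pi(r)$, and the mutual information of $a$ and $u$ by $I_\pi(r)$. Then $I_\pi'=m_\pi/2$ [13] and $0<m_\pi(r)\le 1/(1+r)$.

### 2.2 The spectral channel

**Definition 2.1** (Reference model). Let $W$ be a GOE matrix conditioned on $\|W\|\le K$, and let $\Theta=I+\theta W$. Observe $X$ together with $Y=sW+\sqrt s\,Z$, where $s\ge0$ and $Z$ is an independent GOE matrix.

In this model $T=Y-\theta X^TX/p$ is sufficient. Its limit is described by free probability [2]. Let $\mathsf w,\mathsf z$ be standard semicircular and let $\mathsf q$ be free Poisson of rate $\alpha$, all free under a trace $\tau$. Put

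$$\varsigma=(1+\theta\mathsf w)^{-1},\qquad \mathsf T=s\mathsf w+\sqrt s\,\mathsf z-\theta\,\varsigma^{1/2}\mathsf q\,\varsigma^{1/2}.$$

Let $f(\mathsf T)$ and $g(\mathsf T)$ be the $L^2(\tau)$ projections of $\mathsf w$ and $\varsigma$ onto the functions of $\mathsf T$. We write $f_{\alpha,s}$ and $g_{\alpha,s}$ when the parameters matter. For $s=0$ they give the shrinkage rules of Ledoit and Péché [16]. Define

$$\mathcal M(\alpha,s)=1-\tau\big(f(\mathsf T)^2\big),\qquad \mathcal D(\alpha,s)=\tau\log g(\mathsf T)-\tau\log\varsigma,\qquad J(\alpha,s)=\int_0^\alpha\mathcal D(a,s)\,da .$$

None of these depends on $\pi$.

**Theorem 2.2.** *The functions $f,g$ have bounded Lipschitz versions with $\inf g>0$. In the reference model, along any sequence with $(n/p,s_p)\to(\alpha,s)\in[0,\infty)^2$:*

1. *$\|E[W|T]-f(T)\|_\tau$ and $\|E[\Sigma|T]-g(T)\|_\tau$ tend to zero in probability, and $E\|W-E[W|T]\|_\tau^2\to\mathcal M(\alpha,s)$.*
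2. *One further sample carries information $I(W;x_{n+1}\mid X,Y)=\frac p2\mathcal D(\alpha,s)+o(p)$.*

*Moreover, $\mathcal M$ and $\mathcal D$ are continuous, $\partial_sJ=\frac12\big(\mathcal M-\frac1{1+s}\big)$, and $J(\alpha,s)\to0$ as $s\to\infty$.*

The prior and the side information contribute precision $1+s$. We measure the contribution of the samples by

$$\mathsf r(\alpha,s)=1/\mathcal M(\alpha,s)-1-s .$$

**Proposition 2.3.** *The function $\mathsf r$ is nondecreasing in both arguments, and*

$$\alpha\theta^2\le\mathsf r(\alpha,s)\le b\,\alpha\theta^2,\qquad b=\frac{4}{(1+\sqrt{1-4\theta^2})^2}.$$

## 3 Optimal network estimation

### 3.1 Alternating between the two channels

We return to model (2). For the optimality proof it is useful to hide each $A_{ij}$ independently with probability $t\in(0,1]$ and to reveal it otherwise. The problem of interest is $t=1$. Put

$$\mathsf s(t,r)=\frac1{t\,m_\pi(r)}-1-r,$$

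and let $[u]_L$ denote $u$ clipped to $[-L,L]$.

> **Algorithm 1: Alternating spectral and entrywise denoising**
>
> **Input:** $X$, any revealed entries, and clipping levels $L_1,\dots,L_k$. Set $Y=0$ and $s=0$.
>
> For $l=1,\dots,k$:
>
> 1. $T\leftarrow Y-\theta X^TX/p$ and $r\leftarrow\mathsf r(\alpha,s)$.
> 2. $R\leftarrow(1+s+r)f_{\alpha,s}(T)-Y$ and $\hat\Sigma\leftarrow g_{\alpha,s}(T)$.
> 3. For $i\ne j$, set $\hat A_{ij}\leftarrow A_{ij}$ if it is revealed, and $\hat A_{ij}\leftarrow\eta_r([\sqrt pR_{ij}]_{L_l})$ otherwise.
> 4. $s\leftarrow\mathsf s(t,r)$; then $Y_{ij}\leftarrow(1+s+r)\hat A_{ij}/\sqrt p-R_{ij}$ for $i\neq j$, and $Y_{ii}\leftarrow0$.
>
> **Output:** $U=\sqrt p\,R$ and $\hat\Sigma$.

The function $\mathsf s(t,\cdot)$ is nonnegative and, by (D.1), nondecreasing. Hence the scalars $(r,s)$ increase to the least solution $(r_*,s_*)$ of

$$t\,m_\pi(r)=\frac1{1+r+s}=\mathcal M(\alpha,s). \tag{3}$$

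We write $r_*(\alpha,t)$ and $s_*(\alpha,t)$ to display the parameters.

**Theorem 3.1.** *For every $\varepsilon>0$ there are $k$ and $L_1,\dots,L_k$, independent of $p$, such that*

$$\limsup_p E\min\{1,\,|U_{12}-r_*A_{12}-\sqrt{r_*}\,\Xi_p|\}\le\varepsilon, \tag{4}$$

$$\limsup_p \tfrac2p\,E\,\mathrm{KL}\big(N(0,\Sigma)\,\|\,N(0,\hat\Sigma)\big)\le\mathcal D(\alpha,s_*)+\varepsilon. \tag{5}$$

*Here $\Xi_p$ converges in law to $N(0,1)$. It is independent of the pair formed by $A_{12}$ and the indicator that $A_{12}$ is revealed.*

*Remark 3.2.* Each round costs one eigendecomposition and one entrywise pass. The same data are reused in every round.

### 3.2 Uniqueness of the fixed point

We say that *condition (U)* holds if (3) has exactly one nonnegative solution for every $t\in(0,1]$ and every sampling ratio in $[0,\alpha]$.

**Proposition 3.3.** *Let $\gamma(\theta)=\max\big\{\frac b{1-4\theta^2}-2b+1,\ b(b-1)(1+2\theta)^2\big\}$. Condition (U) holds if $\pi$ is log-concave, or if*

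$$\gamma(\theta)\,\min\{2,\ (b\alpha\theta^2)^2\,EA_{12}^4\}<1. \tag{6}$$

*In particular, it holds for every $\pi$ and every $\alpha$ when $\theta\le1/4$.*

### 3.3 Optimality among all estimators

The following is our main theorem.

**Theorem 3.4.** *In model (2), all limit points of $I(\Theta;X)/\binom p2$ lie in the interval*

$$\Big[\int_0^1I_\pi(r_*(\alpha,t))\,dt,\ \ \int_0^\alpha\mathcal D(a,s_*(a,1))\,da\Big]. \tag{7}$$

*Suppose (U) holds, and let $(r_*,s_*)$ solve (3) with $t=1$. Then:*

1. *The endpoints of (7) coincide, and*
$$\lim_p\frac{I(\Theta;X)}{\binom p2}=I_\pi(r_*)+J(\alpha,s_*)-\frac12\log\Big(1+\frac{r_*}{1+s_*}\Big).$$
2. *For every $\varepsilon>0$, Algorithm 1 with suitable parameters independent of $p$ satisfies (4) and*
$$\limsup_pE\,d_{\rm TV}\big(P(A_{12}\in\cdot\mid X),\ q_{r_*}(\cdot\mid U_{12})\big)\le\varepsilon .$$
3. *For every bounded loss, the Bayes risk for $A_{12}$ given $X$ converges to that of the scalar channel with $r=r_*$. The same holds for squared error, so*
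$$\lim_p\ \inf_{\hat\Theta}\ p^{-1}E\|\hat\Theta-\Theta\|_F^2=\theta^2m_\pi(r_*).$$

**Comparison to earlier work.** Optimal estimators are known for large matrices with rotation-invariant priors [7, 16, 23]. Such priors cannot describe a graph. For denoising with non-invariant priors of product form, [5] gives statistical-physics predictions, and [3] gives replica predictions for rowwise learning of dense Ising models. To our knowledge, Theorem 3.4 is the first exact information-theoretic limit for model (2) with non-Gaussian weights.

Several of the ideas we use come from elsewhere.

- Algorithm 1 has the form of expectation-consistent inference and orthogonal or vector message passing [19, 21, 24]. The analysis in [24] uses a Haar-distributed matrix acting on the whole unknown vector. So does the optimality result [18] for linear regression, which also assumes a narrow spectrum. Here the unknown has dimension $\binom p2$ and no such matrix is available.
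- We use graph expansions instead, as in [1, 14]. The semicircular behavior of nonlinear entrywise maps goes back to [10]. A free-probabilistic state evolution for a different iteration appears in [9].
- Deducing optimality from matching information bounds follows the area arguments of [11, 20, 25]. The bounds match here because of part 2 of Theorem 2.2.

## 4 Graph density–recovery trade-off

Let each edge be present with probability $\rho\in(0,1)$ and have a random sign, so that $\pi=(1-\rho)\delta_0+\frac\rho2(\delta_{1/\sqrt\rho}+\delta_{-1/\sqrt\rho})$. For an edge selection rule, let FPR and TPR be the probabilities of selecting a pair given that it is a non-edge or an edge, averaged over pairs. Let $\Phi$ be the standard normal distribution function.

**Corollary 4.1.** *Assume (U), and put $\mu=\sqrt{r_*/\rho}$. For $c>0$, every rule with $\limsup\mathrm{FPR}\le2\Phi(-c)$ has*

$$\limsup\mathrm{TPR}\le\Phi(\mu-c)+\Phi(-\mu-c).$$

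*Selecting the pairs with $|U_{ij}|>c\sqrt{r_*}$ attains both values to any prescribed accuracy.*

The bound applies to ACCORD and the graphical lasso under every tuning rule. The proportions in [15, Section 4.2] are covered. For $\alpha=0.1$, $\rho\ge0.03$ and $\theta=0.4$, which gives smallest eigenvalue 0.2, the left side of (6) is below $2.9\times0.021$.

## 5 Conclusion

Under (U), inference on an edge of a dense random network reduces to a scalar Gaussian problem, and a bounded number of denoising rounds extracts all but an arbitrarily small part of the available information. Without (U) we prove only Theorem 3.1 and the bounds (7). We do not know whether (U) can fail near $\theta=1/2$. Adapting to unknown $\pi$ and $\theta$ also remains open.

## References

[1] K. Ahn, D. Medarametla, A. Potechin. Graph matrices: norm bounds and applications. arXiv:1604.03423.

[2] G. Anderson, A. Guionnet, O. Zeitouni. *An Introduction to Random Matrices*. Cambridge, 2010.

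[3] L. Bachschmid-Romano, M. Opper. A statistical physics approach to learning curves for the inverse Ising problem. *J. Stat. Mech.*, 2017.

[4] Z. Bai, Y. Yin. Necessary and sufficient conditions for almost sure convergence of the largest eigenvalue of a Wigner matrix. *Ann. Probab.*, 1988.

[5] J. Barbier, F. Camilli, J. Ko, K. Okajima. Phase diagram of extensive-rank symmetric matrix factorization beyond rotational invariance. *Phys. Rev. X*, 2025.

[6] H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

[7] J. Bun, R. Allez, J.-P. Bouchaud, M. Potters. Rotational invariant estimator for general noisy matrices. *IEEE Trans. Inf. Theory*, 2016.

[8] T. Cai, W. Liu, H. Zhou. Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. *Ann. Statist.*, 2016.

[9] A. Chen, A. El Alaoui. Free-probabilistic state evolution and random matrix discrepancy. arXiv:2609.11836.

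[10] X. Cheng, A. Singer. The spectrum of random inner-product kernel matrices. *Random Matrices Theory Appl.*, 2013.

[11] Y. Deshpande, E. Abbe, A. Montanari. Asymptotic mutual information for the balanced binary stochastic block model. *Inf. Inference*, 2017.

[12] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.

[13] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

[14] C. Jones, L. Pesenti. Fourier analysis of iterative algorithms. arXiv:2404.07881.

[15] D. Kim, S. Lee, J.-H. Won. Partial correlation network estimation by semismooth Newton methods. *NeurIPS*, 2025.

[16] O. Ledoit, S. Péché. Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields*, 2011.

[17] S. Lee, J. Bang, Y. Kim, H. Choi, S.-Y. Oh, J.-H. Won. Learning massive-scale partial correlation networks in clinical multi-omics studies with HP-ACCORD. arXiv:2412.11554.

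[18] Y. Li, Z. Fan, S. Sen, Y. Wu. Random linear estimation with rotationally-invariant designs: asymptotics at high temperature. *IEEE Trans. Inf. Theory*, 2024.

[19] J. Ma, L. Ping. Orthogonal AMP. *IEEE Access*, 2017.

[20] C. Méasson, A. Montanari, R. Urbanke. Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. *IEEE Trans. Inf. Theory*, 2008.

[21] M. Opper, O. Winther. Expectation consistent approximate inference. *JMLR*, 2005.

[22] M. Payaró, D. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inf. Theory*, 2009.

[23] F. Pourkamali, J. Barbier, N. Macris. Matrix inference in growing rank regimes. *IEEE Trans. Inf. Theory*, 2024.

[24] S. Rangan, P. Schniter, A. Fletcher. Vector approximate message passing. *IEEE Trans. Inf. Theory*, 2019.

[25] G. Reeves, H. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inf. Theory*, 2019.

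[26] A. Rothman, P. Bickel, E. Levina, J. Zhu. Sparse permutation invariant covariance estimation. *Electron. J. Stat.*, 2008.

[27] T. Sun, C.-H. Zhang. Sparse matrix inversion with scaled lasso. *JMLR*, 2013.

[28] W. Wang, M. Wainwright, K. Ramchandran. Information-theoretic bounds on model selection for Gaussian Markov random fields. *ISIT*, 2010.

# Appendix

We use the following standard facts.

- **(F1)** [13, 22] Suppose a vector $w$ with finite moments is observed as $sw+\sqrt s\,z$, possibly with other data, where $z$ is independent standard Gaussian noise. Let $\mathcal C$ be the posterior covariance. The mutual information has $s$-derivative $\frac12E\operatorname{tr}\mathcal C$, and $\partial_sE\operatorname{tr}\mathcal C=-E\operatorname{tr}\mathcal C^2$.
- **(F2)** [6] For a density $e^{-V}$ on a convex set, with Hessian $H=\nabla^2V\succ0$, we have $\operatorname{Var}\phi\le E\langle\nabla\phi,H^{-1}\nabla\phi\rangle$.
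- **(F3)** [12] If $\varphi$ is the $N(0,\Gamma)$ density, then $\mathrm{KL}(q\|\varphi)\le\frac12\|\Gamma\|\,E_q|\nabla\log(q/\varphi)|^2$.
- **(F4)** [2] Independent GOE matrices and normalized Wishart matrices are asymptotically free in probability, and their norms are bounded with probability tending to one.
- **(F5)** For symmetric matrices, $\|\phi(M)-\phi(M')\|_F\le\operatorname{Lip}(\phi)\|M-M'\|_F$.

## A Proof of Theorem 2.2

### A.1 Posterior means are spectral functions

Identify the symmetric matrices with $\mathbb R^d$, $d=p(p+1)/2$, using the inner product $\frac p2\operatorname{tr}(MM')$. A GOE matrix is then standard Gaussian. On $\mathcal K=\{\|W\|\le K\}$ the posterior is proportional to $\exp(\langle T,W\rangle-V(W))$, where

$$\nabla V(W)=\chi(W),\qquad \chi(x)=(1+s)x-\frac{(n/p)\,\theta}{1+\theta x}.$$

The eigenvalues of the Hessian $H$ are the divided differences of $\chi$ at the eigenvalues $w_i$ of $W$:

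$$1+s+\frac{(n/p)\,\theta^2}{(1+\theta w_i)(1+\theta w_j)},\qquad i\le j. \tag{A.1}$$

In particular, $H\succeq(1+s)I$.

Let $\phi$ be $L$-Lipschitz on $[-K,K]$. The map $T\mapsto E[\phi(W)|T]$ has derivative $\operatorname{Cov}(\phi(W),W\mid T)$. By (F2) and (F5), the map is $L$-Lipschitz.

This map also commutes with orthogonal conjugation. Flipping signs of eigenvectors shows that its value is diagonal in any eigenbasis of $T$. Swapping two eigenvectors shows that the corresponding diagonal entries differ by at most $L$ times the eigenvalue gap. Therefore, for every $T$ and $n$,

$$E[\phi(W)|T]=\phi_T(T), \tag{A.2}$$

where $\phi_T$ is $L$-Lipschitz on $\mathbb R$ and takes values in the range of $\phi$.

By (F4), $\tau_p(T^k\phi(W))\to\tau(\mathsf T^k\phi(\mathsf w))$ in probability. These traces are bounded on $\{\|T\|\le C\}$, an event of probability tending to one. Conditioning on $T$ thus gives the same limit for $\tau_p(T^k\phi_T(T))$.

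Along any subsequence, pass to a further one on which these convergences hold almost surely. The functions $\phi_T$ are precompact by Arzelà–Ascoli. Every limit point has the above moments against the compactly supported law of $\mathsf T$, so it is a version of the projection of $\phi(\mathsf w)$. Taking $\phi(x)=x$ and $\phi(x)=(1+\theta x)^{-1}$ gives the stated versions of $f,g$ and part 1.

### A.2 The information in one further sample

Write $x=x_{n+1}$, let $q$ be its density given $T$, and put $\Gamma=g(T)$. Then

$$I(W;x\mid X,Y)=E\,\mathrm{KL}\big(N(0,\Sigma)\|N(0,\Gamma)\big)-E\,\mathrm{KL}\big(q\|N(0,\Gamma)\big).$$

Since $\tau(\varsigma\, g(\mathsf T)^{-1})=1$, the first term is $\frac p2\mathcal D+o(p)$.

We have $\nabla\log q(x)=-E[\Theta|T,x]\,x$. By (F3), it suffices to show that $E|v|^2=o(p)$, where

$$v=E[\Theta-\Gamma^{-1}\mid T,x]\,x .$$

As $|v|\le C|x|$, we may restrict to the event that $\|T\|\le C$ and $|x|^2\le Cp$.

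Apply (A.2) with $n+1$ samples. It shows that $E[\Theta|T,x]$ is a bounded Lipschitz function of $T'=T-\theta xx^T/p$, with uniform constants. Such functions, and $1/g$, can be approximated within $\varepsilon$ on a fixed interval by polynomials whose degrees and coefficients are at most $C_\varepsilon$. Also, $T'^kx$ is a combination of $x,Tx,\dots,T^kx$ with bounded coefficients. Hence, after enlarging $C_\varepsilon$,

$$|v|^2\le C\varepsilon p+C_\varepsilon\sum_{k\le C_\varepsilon}|x^TT^kv|. \tag{A.3}$$

Now $x^TT^kv$ is the conditional mean, given $(T,x)$, of $x^TT^k(\Theta-\Gamma^{-1})x$. Given $(W,T)$, this quadratic form has variance $O(p)$ and mean

$$\operatorname{tr}\big(T^k\Gamma^{-1}(\Gamma-\Sigma)\big).$$

Given $T$, this trace has variance $O(1)$ by (F2), and its mean is $o(p)$ in $L^1$ by part 1. So each summand in (A.3) has expectation $o(p)$. Letting $\varepsilon\downarrow0$ proves part 2.

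### A.3 Continuity and the derivative of $J$

Parts 1 and 2 hold along every convergent parameter sequence, so their limits are continuous.

Each sample carries information at most $Cp$. The chain rule and bounded convergence give $I(W;X|Y)/d\to J$. Apply (F1) to

$$I(W;X|Y)=I(W;X,Y)-I(W;Y).$$

Since $\mathcal M(0,s)=1/(1+s)$, this gives the formula for $\partial_sJ$.

Finally, predict $x_{n+1}$ by the centered Gaussian with precision $E[\Theta|T]$. This shows that $0\le\mathcal D\le C\mathcal M\le C/(1+s)$, so $J\to0$. ∎

## B Proof of Proposition 2.3

More samples cannot increase the error, so $\mathsf r$ is nondecreasing in $\alpha$. Also $\mathsf r(0,s)=0$. Assume now that $\alpha>0$.

Let $w,w'$ be independent scalar variables with the semicircle law. Put

$$F=\frac{\alpha\theta^2}{(1+\theta w)(1+\theta w')},\qquad F_0=\frac{\alpha\theta^2}{(1+2\theta)^2},\qquad\sigma=1+s .$$

Then $F\ge F_0$, and the semicircle Stieltjes transform gives

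$$EF=b\alpha\theta^2,\qquad EF^2=\frac{b(\alpha\theta^2)^2}{1-4\theta^2},\qquad EF^{-1}=\frac1{\alpha\theta^2}. \tag{B.1}$$

We prove the proposition together with the following lemma.

**Lemma B.1.** *The function $r=\mathsf r(\alpha,s)$ is locally Lipschitz in $s$, and almost everywhere*

$$0\le\partial_s\mathsf r\le\frac1{\sigma+F_0}\min\Big\{r-F_0,\ E\frac{(F-r)^2}{\sigma+F}\Big\}. \tag{B.2}$$

*Proof.* We first remove the boundary of $\mathcal K$. Extend $\chi$ by its tangent lines outside $[-K,K]$, and let $\tilde P$ be the resulting law on $\mathbb R^d$. The posterior is $\tilde P(\cdot\mid\mathcal K)$.

With probability tending to one, the posterior gives mass at least $1/2$ to $\{\|W\|\le1+K/2\}$. Apply (F2) to a cutoff of $\|W\|$ that equals one on this set and zero outside $\mathcal K$. Its gradient is $O(p^{-1/2})$, so

$$\tfrac12\tilde P(\mathcal K)\tilde P(\mathcal K^c)\le O(1/p)\,\tilde P(\mathcal K).$$

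Thus $\tilde P(\mathcal K^c)=O(1/p)$. Centered unit linear functionals have bounded fourth moments under $\tilde P$, again by (F2). The two covariance operators therefore differ by $o(1)$ in norm. Both are always at most $I$, so we may compute with the covariance $\mathcal C$ of $\tilde P$.

Under $\tilde P$, the Hessian $H$ is uniformly bounded above and below. By (A.1), its spectral law tends in probability to that of $\sigma+F$, and its least eigenvalue tends to $\sigma+F_0$.

Fact (F2) gives $\mathcal C\preceq\tilde EH^{-1}$. In particular, $\|\mathcal C\|\le(\sigma+F_0)^{-1}+o_P(1)$. Integration by parts gives

$$\operatorname{Cov}(W,\nabla V)=I,\qquad \operatorname{Cov}(\nabla V)=\tilde EH,$$

so $d^2\le\operatorname{tr}\mathcal C\cdot\tilde E\operatorname{tr}H$ by Cauchy–Schwarz. Consequently,

$$\frac1{\sigma+EF}\le\mathcal M\le E\frac1{\sigma+F}\le\frac1{\sigma+\alpha\theta^2}.$$

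The last step is Jensen's inequality in $1/F$. These are the bounds in Proposition 2.3.

Let $\mathcal M_p$ be $d^{-1}$ times the expected trace of the posterior covariance. By (F1), the derivative of $1/\mathcal M_p-\sigma$ is nonnegative, locally uniformly bounded, and equal to

$$d^{-1}E\operatorname{tr}(\mathcal C/\mathcal M-I)^2+o(1).$$

The inequality $\operatorname{tr}\mathcal C^2\le\|\mathcal C\|\operatorname{tr}\mathcal C$ bounds this by $(r-F_0)/(\sigma+F_0)+o(1)$.

For the other bound, put $\phi=\nabla V-W/\mathcal M$. Then $\operatorname{Cov}(W,\phi)=I-\mathcal C/\mathcal M$. Cauchy–Schwarz and (F2), applied to each coordinate $\phi_k$, give

$$\operatorname{tr}(I-\mathcal C/\mathcal M)^2\le\|\mathcal C\|\sum_k\operatorname{Var}\phi_k\le\|\mathcal C\|\,\tilde E\operatorname{tr}\big[(H-\sigma-r)^2H^{-1}\big].$$

Divide by $d$, integrate over an interval of values of $s$, and let $p\to\infty$ to obtain (B.2). ∎

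## C Proof of Theorem 3.1

Write $M\approx_\varepsilon M'$ if $P(\|M-M'\|_\tau>\varepsilon)\to0$. Let $B_{ij}$ indicate that $A_{ij}$ is revealed.

Write $X=N\Sigma^{1/2}$, where $N$ is standard Gaussian and independent of $(A,B)$. Couple $N^TN/p$ with a GOE matrix having the same ordered Haar eigenvectors. Let $G$ be this GOE matrix with its diagonal removed, a change of $o_P(1)$ in norm. The variables

$$\omega_{ij}=(A_{ij},B_{ij},\sqrt p\,G_{ij}),\qquad i<j,$$

are independent and identically distributed.

The semicircle law has no atoms, so a bounded monotone map transports it to the limiting spectrum of $N^TN/p$. Approximating this map in $L^2$ shows that, for every $\varepsilon>0$,

$$N^TN/p\approx_\varepsilon h(G)\quad\text{for some polynomial }h. \tag{C.1}$$

### C.1 Diagrams

A *label* is a function of $\omega_{12}$ with mean zero and all moments finite. A *diagram* is a finite simple graph with labelled edges and two distinct terminals, a source and a sink, such that every vertex lies on a simple path between the terminals. Deleting either terminal leaves a connected graph.

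The series composition $\Gamma\Delta$ glues the sink of $\Gamma$ to the source of $\Delta$. Call a diagram a *chain* if it is such a composition, and *prime* otherwise. Cutting at the vertices that separate the terminals factors each diagram uniquely into primes. A chain has no edge between its terminals, and deleting both terminals leaves it connected.

For a diagram with $v$ nonterminal vertices and labels $\psi_e$, and for $i\ne j$, put

$$[\Gamma]_{ij}=p^{-v/2}\sum_\iota\prod_e\psi_e(\omega_{\iota(e)}).$$

The sum is over injections $\iota$ of the vertices into $\{1,\dots,p\}$ that send the source to $i$ and the sink to $j$. Let $M_\Gamma=[\Gamma]/\sqrt p$, with zero diagonal. We also allow an empty diagram, with $M_\emptyset=I$.

Let $\Gamma^T$ exchange the terminals. Define $\langle\Gamma,\Delta\rangle$ as the sum, over graph isomorphisms preserving source and sink, of the product of the covariances of matched labels. The empty diagram has norm one and is orthogonal to the others.

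Extend these definitions linearly. A combination is *symmetric* if it is invariant under $\Gamma\mapsto\Gamma^T$. The matrices $W$ and $G$ correspond to orthonormal single-edge primes.

**Counting rule.** Consider any labelled simple graph with some vertices pinned to fixed indices. Suppose it has $v$ unpinned nonisolated vertices and $w$ unpinned isolated vertices. Its injective sum is $O(p^{v/2+w})$ in every $L^q$. Indeed, for even $q$, a term of the $q$th moment vanishes unless each index assigned to an unpinned nonisolated vertex occurs at such a vertex in at least two factors.

To multiply two injective sums, split according to which vertices receive equal indices, and call these vertices *merged*. On each doubled edge, write the product of the labels as its mean plus a new label. Choosing the mean deletes the edge. If the original normalization is $p^{-1/2}$ per summed vertex, a term with $u$ mergers and $w$ unpinned isolated vertices has size

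$$O(p^{(w-u)/2})\quad\text{in every }L^q. \tag{C.2}$$

**Lemma C.1** (Matrix products). *Let $P_1,\dots,P_k$ be orthonormal symmetric combinations of primes. The normalized traces of monomials in $M_{P_1},\dots,M_{P_k}$ converge in probability to those of free standard semicircular variables. Each self-adjoint polynomial in these matrices equals*

$$c_0I+\sum_lc_lM_{P_l}+M_\xi$$

*up to $o_P(1)$ in $\|\cdot\|_\tau$, where $\xi$ is a symmetric combination of chains. Also, $\tau_p(M_\Gamma^TM_\Delta)\to\langle\Gamma,\Delta\rangle$ for all diagrams.*

*Proof.* We first show that

$$M_\Gamma M_\Delta=\sum_{\Gamma=\Gamma'C,\ \Delta=C'\Delta'}\langle C^T,C'\rangle\,M_{\Gamma'\Delta'}+\mathcal E, \tag{C.3}$$

where empty factors are allowed and $\|\mathcal E\|_F=O(1)$ in every $L^q$.

Fix $i\ne j$ and expand $\sqrt p\,(M_\Gamma M_\Delta)_{ij}$. Let $o$ be the summed vertex joining the two diagrams. The term with $u=0$ is $[\Gamma\Delta]_{ij}$.

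Suppose $u\ge1$. Call a merged vertex *erased* if it is unpinned and isolated. Every neighbor of an erased vertex, in either diagram, is merged or equals $o$. Since $\Gamma-o$ is connected and contains the pinned source, some merged vertex is not erased. The only unpinned vertex that can be isolated without being merged is $o$. Hence $w\le u$.

Equality requires that $o$ be isolated and that exactly one merged vertex $c$ not be erased. In that case, let $D$ consist of $o$ and the erased vertices. In either diagram, $D$ contains no pinned vertex and has no outside neighbor except $c$. Thus $c$ is the pinned terminal or separates it from $o$, and $D$ is the component of $o$ after deleting $c$.

It follows that $\Gamma=\Gamma'C$ and $\Delta=C'\Delta'$, that the mergers define an isomorphism from $C^T$ to $C'$, and that all edges of these two factors are deleted. Summing over the isolated vertices gives the corresponding term of (C.3), up to a factor $1+O(1/p)$. By (C.2), all other terms are $O(p^{-1/2})$. So $\mathcal E_{ij}=O(1/p)$.

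For $(M_\Gamma M_\Delta)_{ii}$, count only mergers of unpinned vertices. Each term has size $O(p^{(w-u-1)/2})$, and $w\le u+1$. By connectivity, equality forces the two diagrams to cancel completely. These terms give $\langle\Gamma^T,\Delta\rangle+O(1/p)$, so $\mathcal E_{ii}=O(p^{-1/2})$. This proves (C.3).

Now use the norms $\|M\|_q=(E\tau_p|M|^q)^{1/q}$. For $q\ge2$ we have $\|\mathcal E\|_q=O(p^{-1/q})$. All $M_\Gamma$ are bounded for $q=2$. Since $\|M\|_{2q}^2=\|M^TM\|_q$, induction using (C.3) bounds them for every $q$. By Hölder's inequality, the errors remain negligible in any fixed product.

For symmetric combinations of primes, (C.3) reads

$$M_{P_{l_0}}M_{P_{l_1}\cdots P_{l_m}}=M_{P_{l_0}P_{l_1}\cdots P_{l_m}}+\langle P_{l_0},P_{l_1}\rangle M_{P_{l_2}\cdots P_{l_m}}+\mathcal E.$$

Iterating and symmetrizing gives the stated expansion. Only the empty diagram has nonzero trace. The limiting moments are therefore sums over noncrossing pairings, which are the free semicircular moments. The last assertion follows by taking traces in (C.3). ∎

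**Lemma C.2** (Entrywise products). *Let $\xi$ be a symmetric combination of chains of norm one. Then $[\xi]_{12}$ is independent of $\omega_{12}$ and converges in moments to $N(0,1)$.*

*Let $y(\omega,z)=\sum_{k\le m}\psi_k(\omega)\mathrm{He}_k(z)$, where $\mathrm{He}_k$ are the monic Hermite polynomials, the $\psi_k$ have all moments, and $E\psi_0=E\psi_1=0$. Then there is a symmetric combination $P$ of primes such that $y(\omega_{12},[\xi]_{12})=[P]_{12}+o(1)$ in $L^2$.*

*Proof.* Independence holds because chains have no edge between their terminals.

Let $\xi^{(k)}$ be obtained by gluing $k$ copies of $\xi$ at their sources and at their sinks, with $[\xi^{(0)}]_{12}=1$. Expand $[\xi]_{12}[\xi^{(k)}]_{12}$. An unpinned isolated vertex must be merged, so $w\le u$, with equality only if all merged vertices are isolated. The interior of a chain is connected. Equality therefore means either that there are no mergers or that the new chain cancels exactly one of the $k$ copies. Hence

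$$[\xi]_{12}[\xi^{(k)}]_{12}=[\xi^{(k+1)}]_{12}+k[\xi^{(k-1)}]_{12}+O(p^{-1/2})$$

in every $L^q$. This is the Hermite recursion, so $\mathrm{He}_k([\xi]_{12})=[\xi^{(k)}]_{12}+O(p^{-1/2})$. For $k\ge1$ the leading term has mean zero, which proves normality.

Multiplication by the centered part of $\psi_k(\omega_{12})$ adds an edge between the terminals, and so produces primes. The constant part of $\psi_k$ occurs only for $k\ge2$, when $\xi^{(k)}$ already consists of primes. ∎

### C.2 The spectral step

We use two kinds of idealized iterates.

- An *$s$-message* is $sW+\sqrt s\,M_P$, where $P$ is a symmetric combination of primes, of norm one and orthogonal to the edges representing $W$ and $G$.
- An *$r$-message* is $rW+\sqrt r\,(c_1G+c_2M_\xi)$, where $c_1^2+c_2^2=1$ and $\xi$ is as in Lemma C.2.

**Lemma C.3.** *Let $r=\mathsf r(\alpha,s)$. For every $\varepsilon>0$ there is $\delta>0$ with the following property. If $Y\approx_\delta$ an $s$-message, then steps 1–2 give $R\approx_\varepsilon$ an $r$-message, and (5) holds with $s$ in place of $s_*$.*

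*Proof.* The functions $f$, $1/g$ and $\log g$ are bounded and Lipschitz. By (F5), it suffices to treat an exact $s$-message $Y=sW+\sqrt sM_P$. By Lemma C.1, $(W,M_P,G)$ is asymptotically a free semicircular triple.

For bounded Lipschitz $\phi$, we approximate $\phi(T)$ in $\|\cdot\|_\tau$ by a polynomial in this triple. First use (C.1). Next approximate $(1+\theta x)^{-1/2}$ uniformly on $[-K,K]$. This replaces $T$ by a self-adjoint polynomial $T_1$, and (F5) controls $\phi(T)-\phi(T_1)$. The spectral moments of $T_1$ converge to those of a compactly supported law. Finally, approximate $\phi$ by a polynomial in $L^2$ of that law.

The same polynomials work in the reference model, with $Z$ in place of $M_P$. Therefore the normalized traces of $\phi(T)$ multiplied by $I$, $W$, $Y$ or $\Sigma$ have the same limits in both models. The normalized Kullback–Leibler loss is bounded, so this proves the claim about (5).

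By Theorem 2.2 and the orthogonality property of conditional means in the reference model,

$$\tau_pf(T)\to0,\qquad \tau_p(f(T)W)\to1-\mathcal M,\qquad\tau_p(f(T)^2)\to1-\mathcal M,\qquad\tau_p(f(T)Y)\to s .$$

Since $R=f(T)/\mathcal M-Y$ and $\tau_p(Y^2)\to s^2+s$, we obtain

$$\tau_pR\to0,\qquad\tau_p(RW)\to r,\qquad\tau_p(RY)\to rs,\qquad\tau_p(R^2)\to r^2+r .$$

Thus $R-rW$ has limiting squared norm $r$ and is asymptotically orthogonal to $I$, $W$ and $M_P$. When $s=0$, the polynomials do not involve $M_P$ at all.

Expand the polynomial approximation of $R-rW$ by Lemma C.1. Up to an arbitrarily small error, only a multiple of $G$ and a combination of chains remain. Normalizing gives an $r$-message. ∎

### C.3 The entrywise step

**Lemma C.4.** *Let $r>0$ and $s=\mathsf s(t,r)$. For every $\varepsilon>0$ there are a clipping level $L$ and $\delta>0$ with the following property. If $R\approx_\delta$ an $r$-message, then steps 3–4 give $Y\approx_\varepsilon$ an $s$-message.*

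*Proof.* Let $\omega=(a,B,z_1)$ have the law of $\omega_{12}$, and let $z$ be an independent standard Gaussian. Put

$$\zeta=c_1z_1+c_2z,\qquad u=ra+\sqrt r\,\zeta,\qquad m=t\,m_\pi(r).$$

Let $\hat a=a$ if $B=1$, and $\hat a=\eta_r(u)$ otherwise. Without clipping, steps 3–4 apply the function $y=\hat a/m-u$.

The derivative $\eta_r'$ is the posterior variance. Gaussian integration by parts gives $E[\hat a\zeta]=\sqrt r\,m$, so $E[y\zeta]=0$. Since $y$ depends on $(z_1,z)$ only through $\zeta$,

$$Ey=E[yz_1]=E[yz]=0. \tag{C.4}$$

Also $E[\hat aa]=E\hat a^2=1-m$ and $E[\hat au]=r$. These give

$$E[ya]=s,\qquad Ey^2=s^2+s. \tag{C.5}$$

Choose $L$ so that clipping changes $y$ by a small amount in $L^2$. This is possible because $\eta_r$ is monotone, and the choice does not depend on $c_1,c_2$. The clipped map is Lipschitz in $u$. For small $\delta$ we may therefore replace $R$ by the exact $r$-message.

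Truncate the Hermite expansion of $y$ in $z$. By (C.4), Lemma C.2 applies to the truncation. Its independence and moment convergence statements also transfer the $L^2$ approximation errors from $(\omega,z)$ to $(\omega_{12},[\xi]_{12})$.

To convert these entrywise errors into bounds in probability, note that their empirical mean squares concentrate. Indeed, the variables $(\omega_{ij},[\xi]_{ij})$ at two disjoint pairs are asymptotically independent. In a joint moment, a leading term pairs each inner vertex with exactly one other. By connectivity it then pairs whole chains, and paired chains must have the same terminal indices.

Hence $Y$ is arbitrarily close to $M_P$ for a symmetric combination $P$ of primes. By (C.4) and (C.5), $M_P-sW$ is asymptotically orthogonal to $W$ and $G$, with squared norm arbitrarily close to $s$. Normalizing gives an $s$-message. ∎

### C.4 Completion of the proof

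Choose $k$ so that the scalars in round $k$ are close to $(r_*,s_*)$. The initial $Y=0$ is a $0$-message. Choose the tolerances and clipping levels in Lemmas C.3 and C.4 backwards from round $k$.

Continuity of $\mathcal D$ gives (5). All the matrices involved are jointly exchangeable, so the bound on $R$ in $\|\cdot\|_\tau$ gives (4), with $\Xi_p=c_1\sqrt p\,G_{12}+c_2[\xi]_{12}$. ∎

## D Proof of Proposition 3.3

For sampling ratio zero, $r=0$ is forced. Condition (6) persists when $\alpha$ decreases, so it suffices to treat a fixed $\alpha>0$ and $t$.

Let $v$ be the posterior variance in the scalar channel, set to zero when the entry is revealed. Put $m=Ev=t\,m_\pi(r)$. By (F1),

$$\partial_r\mathsf s=\operatorname{Var}(v)/m^2. \tag{D.1}$$

At every solution of (3), we show that the product of (D.1) and the upper bound in (B.2) is less than one. Both expressions are continuous. The function $\mathsf s(t,\mathsf r(\alpha,s))-s$ is then strictly decreasing near each of its zeros, so it has only one zero.

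At a solution, $m=1/(\sigma+r)$. If $\pi$ is log-concave, then $v\le1/r$ by (F2). Hence $\partial_r\mathsf s\le1/(rm)-1=\sigma/r$. The first bound in (B.2) is strictly less than $r/\sigma$, which settles this case.

In general, the second bound in (B.2) shows that the product is at most

$$\operatorname{Var}(v)\cdot\frac1{1+m(F_0-r)}\,E\frac{(F-r)^2}{1+m(F-r)} .$$

For fixed $r$, the factor after $\operatorname{Var}(v)$ is a convex function of $m\in[0,1/r]$ divided by a positive affine function. Its maximum is at an endpoint. The product is therefore at most

$$r^2\operatorname{Var}(v)\,\max\Big\{E(F/r-1)^2,\ F_0^{-1}E\frac{(F-r)^2}F\Big\}\le r^2\operatorname{Var}(v)\,\gamma(\theta).$$

The last inequality uses (B.1). On $\alpha\theta^2\le r\le b\alpha\theta^2$, the first term in the maximum is largest at the left endpoint and the second at the right endpoint.

Jensen's inequality gives $\operatorname{Var}(v)\le EA_{12}^4$. It remains to show that $r^2\operatorname{Var}(v)\le2$.

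Let $h$ be the density of $\sqrt r\,a+z$, and let $\ell=\log h$. For a hidden entry, $rv-1=\ell''$. Integration by parts gives $E[(\ell')^2h''/h]=\frac23E(\ell')^4$, and hence

$$E(\ell'')^2=E(h''/h)^2-\tfrac13E(\ell')^4\le2.$$

Here we used that $h''/h$ is a conditional mean of $z^2-1$. For a revealed entry, $(rv-1)^2=1$. Thus $r^2\operatorname{Var}(v)\le E(rv-1)^2\le2$, and (6) implies (U).

Finally, let $\theta\le1/4$. Then $1\le b<1.15$. The first term of $\gamma$ is at most $4\theta^2/(1-4\theta^2)\le1/3$, and the second is less than $0.39$. So $2\gamma<1$. ∎

## E Proofs of Theorem 3.4 and Corollary 4.1

### E.1 The two information bounds

We have $I(\Theta;X)=I(A;X)$. The chain rule over samples gives

$$I(A;X)=\sum_{k<n}I(A;x_{k+1}\mid x_1,\dots,x_k).$$

Each term is at most $Cp$. It is also at most the expected Kullback–Leibler loss of any predictor based on $x_1,\dots,x_k$. Apply (5) with $k=\lfloor ap\rfloor$ and $t=1$, and use the reverse Fatou lemma in $a$. This gives the upper endpoint of (7).

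For the lower endpoint, let $\mathcal O_t$ consist of $X$ and the revealed entries, conditionally on $A_{12}$ being hidden. Put $e_p(t)=I(A_{12};\mathcal O_t)$, which is nonincreasing in $t$. Order the pairs by independent uniform times and apply the chain rule over entries. Their independence gives

$$I(A;X)=\binom p2\int_0^1e_p(t)\,dt. \tag{E.1}$$

Let $r=r_*(\alpha,t)$, and let $\ell(a,u)$ be the log-density of $q_r(\cdot|u)$ with respect to $\pi$. Since $U_{12}$ is a function of $\mathcal O_t$,

$$e_p(t)=E\,\ell(A_{12},[U_{12}]_L)+E\,\mathrm{KL}\big(P(A_{12}\in\cdot\mid\mathcal O_t)\,\big\|\,q_r(\cdot\mid[U_{12}]_L)\big). \tag{E.2}$$

We have $|\ell(a,u)|\le C(1+a^2+u^2)$ and

$$|\ell(a,[u]_L)-\ell(a,[u']_L)|\le C_L(1+|a|)\min\{1,|u-u'|\}.$$

Choose $L$ large, and then choose $\varepsilon$ in (4) small. The first term of (E.2) is then asymptotically as close to $I_\pi(r)$ as we wish. Hence

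$$\liminf_pe_p(t)\ge I_\pi(r_*(\alpha,t)). \tag{E.3}$$

Fatou's lemma in (E.1) gives the lower endpoint of (7).

### E.2 The bounds coincide

Define

$$\Psi(a,t,r,s)=tI_\pi(r)+J(a,s)-\frac12\log\frac{1+s+r}{1+s}.$$

By Theorem 2.2 this function is $C^1$, with $\partial_a\Psi=\mathcal D(a,s)$ and $\partial_t\Psi=I_\pi(r)$. Its other derivatives are

$$2\partial_r\Psi=t\,m_\pi(r)-\frac1{1+r+s},\qquad 2\partial_s\Psi=\mathcal M(a,s)-\frac1{1+r+s}.$$

Both vanish at solutions of (3).

The least solution is monotone in each of $a$ and $t$, because the maps defining the iteration are. Under (U), compactness shows that it is also continuous. The chain rule for continuous paths of bounded variation therefore applies to $\Psi_*(a,t)=\Psi(a,t,r_*(a,t),s_*(a,t))$.

We have $\Psi_*(0,1)=0$. As $t\downarrow0$, $r_*$ stays bounded and $s_*\to\infty$, so $\Psi_*(\alpha,t)\to0$. Integrating along the two paths gives

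$$\int_0^\alpha\mathcal D(a,s_*(a,1))\,da=\Psi_*(\alpha,1)=\int_0^1I_\pi(r_*(\alpha,t))\,dt .$$

This proves part 1.

### E.3 Posterior marginals and risks

Apply Fatou's lemma and (E.3) on $[0,1-\delta]$, and subtract from the limit of (E.1). Since $e_p$ is nonincreasing,

$$\limsup_pe_p(1)\le\frac1\delta\int_{1-\delta}^1I_\pi(r_*(\alpha,t))\,dt .$$

Letting $\delta\downarrow0$ gives $I(A_{12};X)\to I_\pi(r_*)$. At $t=1$, the divergence in (E.2) can therefore be made arbitrarily small. Pinsker's inequality proves part 2, since $P(|U_{12}|>L)$ is also small.

For a bounded loss, the minimal posterior risk is Lipschitz in total variation. The map $u\mapsto q_{r_*}(\cdot|u)$ is continuous in that metric. Part 2 and (4) thus give convergence of the Bayes risk.

For squared error, truncate $A_{12}$. The square root of the Bayes risk changes by at most the $L^2$ truncation error, uniformly in $p$. Summing over entries, and discarding the event $\|W\|>K$ by uniform integrability, proves part 3. ∎

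### E.4 Proof of Corollary 4.1

In the scalar channel, the likelihood ratio of an edge to a non-edge is increasing in $|u|$. Hence the test $|u|>c\sqrt{r_*}$ maximizes $\mathrm{TPR}-\lambda\,\mathrm{FPR}$ for some $\lambda>0$. Its rates are those in the statement.

Maximizing this difference is a Bayes problem with bounded loss. Apply part 3 of Theorem 3.4 to each pair and average to obtain the upper bound. Attainment follows from (4). ∎
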